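# Decentralized Multi-Agent Multi-Armed Bandits without Common Arm Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers $N$ agents on a strongly connected directed graph who face the same $M$ reward distributions, each under its own unknown labeling of the arms. Statistics of individual arms then cannot be pooled. We show that the optimal regret of an agent over horizon $T$ is, up to absolute constants,
$$\Lambda+\frac{H\log T}{N},$$
where $H$ is the sum of the inverse gaps and $\Lambda/H-1$ is the entropy of its distribution over dyadic scales. The upper bound is attained by a fully decentralized algorithm for all bounded rewards, and contains no degree, diameter or spectral term. The lower bound holds instance by instance for Bernoulli rewards, at horizons polynomial in $M$ and the inverse gaps, even with unlimited communication. A directed cycle is therefore as good as a complete graph, and the benefit of collaboration saturates at about $(H/\Lambda)\log T$ agents.

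## 1 Introduction

In a multi-armed bandit (MAB) problem, a learner repeatedly chooses among arms with unknown reward distributions. Its regret is the reward lost relative to the best arm. If the suboptimal arms have gaps $\Delta_k$ and $H=\sum_k1/\Delta_k$, a single learner needs regret of order $H\log T$ [1], and UCB1 attains this order [2]. A network of $N$ learners can divide this cost by exchanging information [3, 4, 5].

Zhu, Mulle, Smith, Koppel and Liu [6] require such cooperation to be *fully decentralized*: no agent may know the size of the network, its spectrum, or a global numbering of the agents. Their regret bounds scale inversely with an agent's number of neighbors on undirected graphs. On directed graphs they improve on UCB1 by a constant factor.

One piece of network-wide information remains in that design, namely a global numbering of the *arms*. Each agent averages its estimate of arm $k$ with its neighbors' estimates of arm $k$, and compares its count of arm $k$ with theirs. Devices that enumerate their channels or ports independently have no such numbering. With two arms, listed in opposite orders by the two halves of the network, the average mean behind either label is $(\mu_1+\mu_2)/2$. This raises the following question.

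*How much can fully decentralized agents gain from one another when they share the reward distributions but not the names of the arms?*

We answer it up to absolute constants. The cost $H\log T$ of ruling out a better arm can still be divided by $N$. A second cost $\Lambda$, for finding the best arm under one's own labels, cannot be divided at all. The graph adds nothing to either.

**Technical Challenges:** Matching the labels first would require each agent to identify its own arms, which is the original problem. The agents can instead share label-free quantities, such as the best mean and the number of arms close to it. Learning these cheaply raises two difficulties.

First, in a large network each agent can afford only constant-confidence experiments. Such an experiment sometimes discards the best arms, and continuing it at finer precision is then expensive. The network must stop it in time.

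Second, confidence $1-1/T$ requires about $\log T$ such experiments. Collecting them on a cycle takes $\log T$ steps, whereas the target regret for $N\ge\log T$ does not depend on $T$. Agents must therefore act on early, unreliable votes, and the resulting errors must not contaminate later votes.

**Contributions:** (1) We formulate the cooperative MAB problem with private arm labels. (2) We give a fully decentralized algorithm with individual regret $O(\Lambda+H\log T/N)$ on every strongly connected directed graph. This is the main result. (3) We prove a matching lower bound. (4) We give a version that does not use the horizon and loses only a factor $\log(e\Lambda/H)$ in the first term.

**Related Work:** To our knowledge, earlier cooperative algorithms for this problem all use common labels. This includes those that exchange only recommendations [7] or few messages [8]. With private labels, the available guarantee is the single-agent one.

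With common labels, Barnea, Lancewicki and Mansour [5] obtain individual regret $O(H\log T/N+M^2+M\sqrt{\log T})$ on connected undirected graphs, and $O(H\log T/N+M)$ on complete graphs. Theorem 2 shows that gap-free additive terms like these are impossible with private labels.

A single agent that is *told* enough about the means can have bounded regret [9, 10]. Given the best mean and the smallest gap $\Delta_2$, Bubeck and Liu [11] obtain $O\big(\sum_k(1+\log(\Delta_k/\Delta_2))/\Delta_k\big)$. Our agents are told nothing about the means (see Remark 2).

Gap entropy was introduced for best-arm identification, with weights $\Delta_k^{-2}$, by Chen and Li [12]. See [13] for partial results on their conjecture and [14, 15] for its recent resolution. Theorem 2(a) is a regret counterpart of those lower bounds.

Our single-agent subroutine combines median elimination [16], exponential-gap elimination [17], and the budget guessing and confidence allocation of [13]. Testing arms against a threshold goes back to [9]. The new part is the network procedure that controls these experiments without knowing the graph or waiting for it.

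## 2 Problem Formulation

The agents are the vertices of a strongly connected directed graph $\mathbb G$ on $[N]$. There are $M\ge2$ distributions $\nu_1,\dots,\nu_M$ on $[0,1]$, with means $\mu_1>\mu_2\ge\dots\ge\mu_M$ and gaps $\Delta_k=\mu_1-\mu_k$.

Agent $i$ has an unknown permutation $\pi_i$ of $[M]$. At each time it chooses a label $a$, thereby pulling arm $\pi_i(a)$, and receives an independent reward with law $\nu_{\pi_i(a)}$. It may then broadcast a message along its outgoing arcs. If $n_{i,k}(T)$ counts its pulls of arm $k$, its regret is
$$R_i(T)=\sum_{k\ge2}\Delta_k\,\mathbf E\,n_{i,k}(T).$$

In a fully decentralized algorithm, all agents run the same program and start together. They know $M$ and have private randomness. They have no identifiers and no information about $\mathbb G$ or $N$. As in [6], messages may contain real numbers.

For $d\ge1$, *class $d$* consists of the arms with $2^{-d}<\Delta_k\le2^{1-d}$. Define
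$$H_d=\sum_{k\text{ in class }d}\frac1{\Delta_k},\qquad H=\sum_dH_d,\qquad \Lambda=\sum_{d:\,H_d>0}H_d\log\frac{eH}{H_d}.$$
Note that $\Lambda\ge H\ge1$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\log^+x=\max\{0,\log x\}$.

## 3 Algorithm

We first describe the objects that an agent maintains. Each pull is made for one purpose, and its reward is used only for that purpose. For $q\ge1$ and positive $w_1,\dots,w_r$, put
$$\Phi_q(w_1,\dots,w_r)=\sum_{s=1}^rw_s\Big(q+\log\frac{w_1+\dots+w_r}{w_s}\Big).$$

**Probes:** For each budget $B\in\{2,4,8,\dots\}$ and each confidence parameter $q\ge48$ in use, the agent has one probe $(B,q)$. It can be paused and resumed, but is never restarted. It begins with $S_0=[M]$ and $m_0=M$. For stage $r\ge1$, set
$$w_r=2^rm_{r-1},\qquad \ell_r=q+\log^+(B/w_r).$$
The probe halts if $S_{r-1}$ is empty or $\sum_{s\le r}w_s\ell_s>B$. Otherwise stage $r$ has three steps.

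1. *Estimate.* Start from $S_{r-1}$. In rounds $h=0,1,\dots$, while $n>1$ labels remain, pull each $\lceil64(\ell_r+h)4^{r+h}\rceil$ times and keep the $\lceil n/64\rceil$ with the largest averages. Pull the last label $\lceil64\ell_r4^r\rceil$ more times, and let $y_r$ be the average of these rewards.
2. *Filter.* Pull each label of $S_{r-1}$ another $\lceil\ell_r4^r\rceil$ times. Let $S_r$ contain those whose average is at least $y_r-3\cdot2^{-r}$.
3. *Report.* Set $m_r=\max\{m_{r-1}/4,|S_r|\}$ and store the report $(y_r,m_r)$.

**Summary:** The agent holds a list $(v_s,\hat m_s)_{s=1}^{\rho}$ computed from reports. We call $\rho\ge0$ its length. Put $\hat m_0=M$ and $\hat w_s=2^s\hat m_{s-1}$ for $1\le s\le\rho+1$.

**Permitted stages:** The current stage $r$ of a probe $(B,q)$ that has not halted is *permitted* if
$$r\le\rho+1,\qquad B\le520\,\Phi_q(\hat w_1,\dots,\hat w_{\rho+1}),\tag{1}$$
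and its earlier reports agree with the summary:
$$|y_s-v_s|\le2^{1-s},\qquad \frac1{130}\le\frac{m_s}{\hat m_s}\le130\qquad(1\le s<r).\tag{2}$$

**Trials:** Trials are pairs $(g,a)$ with $g\ge1$ and $a\in[M]$, ordered lexicographically. Trial $(g,a)$ keeps its own count $n$, initially zero, and its own average $\bar x$ of rewards from label $a$. It is currently *blocked* if, for some $1\le s\le\rho$,
$$n\ge4^s\Big(7+\log\frac{\Phi_1(\hat w_1,\dots,\hat w_\rho)}{\hat w_s}\Big)\quad\text{and}\quad\bar x<v_s-3\cdot2^{-s}.\tag{3}$$

### 3.1 Decentralized probing

**Initialization:** Each agent draws a tag uniformly from $[0,1]$. Its summary is empty.

Phase $u\ge1$ consists of $L_u=\lceil(3/2)^u\rceil$ working steps followed by $J_u=(u+1)^2$ transmission steps. It uses a parameter $q_u$, specified in Theorem 1.

1. **Decision Making:**
   - (a) In a working step, if some probe with parameter $q_u$ has a permitted stage, make the next pull of such a stage with the smallest $r$.
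   - (b) In every other step, make one pull for the first unblocked trial.
2. **Transmission:** An agent's record contains its tag and the reports of its probes $(B,q_u)$ with $B\le2^u$. It starts with its own record. In each transmission step it broadcasts the records it holds, adds those it receives, and keeps at most $J_u$ distinct records, preferring smaller tags. The owners of the records held by agent $i$ at the end form its *committee* $\mathcal C_i(u)$.
3. **Updating:** Discard the old summary. For $r=1,2,\dots$, find the smallest $B\le2^u$ for which at least half the committee has reported stage $r$ of probe $(B,q_u)$. Let $(v_r,\hat m_r)$ be the coordinatewise median of these reports. Stop at the first $r$ with no such $B$. Finally, if $r_0$ is the first index with $\hat m_{r_0}\le1$, delete all entries after $r_0+4$.

Committees depend only on the graph and the tags. By strong connectivity, at least $\min\{N,J_u\}$ agents can reach $i$ within $J_u$ steps. Hence $|\mathcal C_i(u)|=\min\{N,J_u\}$. At the start of phase $u$, every agent therefore knows whether $N<u$, and if so it knows $N$.

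**Key Design Ideas:** The network decides *whether* a probe advances, but has no influence on *what* it reports. The outcomes of different agents' probes thus remain independent. The same stored reports are put before larger and larger committees, so confidence grows without repeated sampling. A wrong summary can waste pulls, pause a probe or block a trial, but it is replaced after one phase.

### 3.2 Results

Let $\bar u=O(\log T)$ be the number of phases begun by time $T\ge2$.

**Theorem 1.** *Let $\mathbb G$ be any strongly connected directed graph, and let the permutations $\pi_i$ be arbitrary. Set $q_u=48$ for $u\le N$.*

*(a) If $q_u=48\bar u/N$ for $u>N$, then every agent satisfies*
$$R_i(T)\le C\Big(\Lambda+\frac{H\log T}{N}\Big).$$

*(b) If $q_u=48\cdot2^{\lceil\log_2(u/N)\rceil}$ for $u>N$, so that the horizon is not used, then for all $T\ge2$,*
$$R_i(T)\le C\Big(\Lambda\log\frac{e\Lambda}{H}+\frac{H\log T}{N}\Big).$$

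**Remark 1.** Each agent broadcasts $O(\log^3T)$ times, and each message contains $O(\log^4T)$ numbers. No message contains a label or an individual reward. Common labels are a special case, so the factor $1/N$ also applies to the directed setting of [6] when the best arm is unique. The constant $C$ is large and has not been optimized. □

**Remark 2.** For $N\ge\log T$, part (a) gives $O(\Lambda)$. Gibbs' inequality with geometric weights gives
$$\Lambda\le C\sum_{k\ge2}\frac{1+\log(\Delta_k/\Delta_2)}{\Delta_k}.$$
Thus $\log T$ uninformed agents match or improve the order of the bound in [11] for an informed agent. For the evenly spaced gaps $\Delta_k=(k-1)/(4M)$, that bound has order $M\log^2M$, while $\Lambda$ has order $M\log M\log\log M$. □

**Lower Bound:** Let $\bar R_i(T)$ be the regret averaged over independent uniform permutations $\pi_1,\dots,\pi_N$. Here an algorithm may know the graph and $T$, and may see all agents' past choices and rewards.

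Let $\mathcal I_T$ be the set of Bernoulli instances with $M/\Delta_2\le T^{1/4}$. Call an algorithm *admissible* if $\bar R_i(T)\le\sqrt T$ for every agent and every instance in $\mathcal I_T$. This is a finite-time form of the consistency assumption in [1].

**Theorem 2.** *(a) For every Bernoulli instance with $\mu_1\in[1/4,3/4]$, every $T\ge\Lambda/\Delta_2$, and every algorithm, even one that knows $\mu_1,\dots,\mu_M$, each agent has $\bar R_i(T)\ge c\Lambda$.*

*(b) If $T\ge4^8$, then every admissible algorithm satisfies $\sum_i\bar R_i(T)\ge cH\log T$ on every instance in $\mathcal I_T$ with means in $[1/4,1/2]$.*

On $\mathcal I_T$ we have $H\le T^{1/4}$ and $\Lambda\le H(1+\log M)\le M^2/\Delta_2$. So $T\ge\Lambda/\Delta_2$, and the algorithm of Theorem 1(a) is admissible once $T$ exceeds an absolute constant $T_0\ge4^8$. This gives the following characterization.

**Corollary 1.** *For $T\ge T_0$, every strongly connected graph, and every instance in $\mathcal I_T$ with means in $[1/4,1/2]$,*
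$$\inf_{\text{admissible}}\ \max_i\bar R_i(T)=\Theta\Big(\Lambda+\frac{H\log T}{N}\Big).$$
*One fully decentralized algorithm attains this order on all these graphs and instances.*

**Remark 3.** The gain over a single agent has order $\min\{N,(H/\Lambda)\log T\}$, whatever the agent's number of neighbors. In the worst case over instances there is no gain. For $T\ge4M$, taking $\mu_1=1/2$ and all gaps equal to $\sqrt{M/T}$ in Theorem 2(a) gives $\bar R_i(T)\ge c\sqrt{MT}$ for every $N$. □

**Proof Sketch of Theorem 1:** Lemma 2 bounds the budget needed to reach the last relevant scale. Lemmas 3–5 show that a probe is usually accurate, and that under a correct summary its permitted stages cost $O(B)$ in expectation. Lemma 6 shows that wrong summaries are rare enough to cost $O(1)$. Lemma 7 shows that a summary gains one scale per phase once the phases are long enough. This is fast enough because phases grow by a factor $3/2$, while the unresolved gaps shrink by a factor $2$. ∎

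## 4 Analysis

We identify each agent's labels with the arms behind them. We draw in advance independent reward sequences for every step of every probe and for every trial. Each probe then has a well-defined complete run, of which the algorithm performs an initial part. Complete runs are independent across agents and independent of the tags. Lemmas 3–5 concern complete runs.

### Preliminary results

**Lemma 1** (Hoeffding's inequality, maximal form; see [18]). *Let $\bar x_n$ be the running average of i.i.d. variables in $[0,1]$ with mean $\mu$. For $n_0,\eta>0$,*
$$\mathbf P(\exists n\ge n_0:\ \bar x_n\le\mu-\eta)\le e^{-2n_0\eta^2},$$
*and likewise for upper deviations.*

This is Ville's inequality for the supermartingale $\exp(4\eta n(\mu-\bar x_n)-2n\eta^2)$.

Gibbs' inequality gives
$$\Phi_q(w_1,\dots,w_r)=\min\Big\{\sum_sw_s\ell_s:\ \sum_se^{-\ell_s}\le e^{-q}\Big\}.\tag{4}$$
So $\Phi_q$ is homogeneous of degree one, and does not decrease when a coordinate is increased or appended. Since $x\log^+(B/x)\le B/e$ for $x=\sum_sw_s$, we also have
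$$\sum_sw_s\big(q+\log^+(B/w_s)\big)\le\Phi_q(w_1,\dots,w_r)+B/e.\tag{5}$$

The quantities that the probes estimate are
$$A_r=\{k:\Delta_k\le2^{-r}\},\qquad U_r=\max_{0\le s\le r}4^{s-r}|A_s|,\qquad W_r=2^rU_{r-1}.$$
The sequence $U_r=\max\{U_{r-1}/4,|A_r|\}$ is nonincreasing, starts at $M$, and eventually equals $1$. Let $R$ be the first index with $U_R=1$. Then $\Delta_2>2^{-R}$. Write $\Phi_{q,r}=\Phi_q(W_1,\dots,W_r)$.

**Lemma 2.** *We have $2^R\le4H$, and $\Phi_{q,R+12}\le C(\Lambda+qH)$ for all $q\ge1$.*

**Proof of Lemma 2:** Put $G_r=\sum_d2^{-|r-d|}H_d$, so that $G_r\le H$ and $\sum_rG_r\le3H$.

Let $1\le r\le R$, and let $s$ attain the maximum defining $U_{r-1}$. Since $U_{r-1}>1$, we have $|A_s|\ge2$, so at least half the arms of $A_s$ are suboptimal. If such an arm $k$ is in class $d$, then $s+1\le\min\{r,d\}$, and
$$2^r4^{s+1-r}\le2^{d-|r-d|}\le2\cdot2^{-|r-d|}/\Delta_k.$$
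Summing over these arms gives $W_r\le4G_r$. In particular, $2^R\le W_R\le4H$. For $R<r\le R+12$, we get $W_r=2^r\le CG_R\le CG_r$.

Now use $\ell_r=q+\log(3H/G_r)$ in (4), together with $G_r\ge2^{-|r-d|}H_d$:
$$\Phi_{q,R+12}\le C\sum_{d:\,H_d>0}\sum_r2^{-|r-d|}H_d\Big(q+\log\frac{3H}{H_d}+|r-d|\Big)\le C(\Lambda+qH).\qquad∎$$

### Accuracy and cost of a probe

The halting rule implies that, on every run,
$$\sum_{r\text{ executed}}w_r\ell_r\le B,\qquad\sum_{r\text{ executed}}e^{-\ell_r}\le e^{-q}.\tag{6}$$
Both $\ell_r$ and the decision to execute stage $r$ are determined by the earlier stages.

**Lemma 3.** *An executed stage $r$ makes at most $C2^rw_r\ell_r$ pulls. The sum of their gaps is at most*
$$C2^r\ell_r\sum_{k\in S_{r-1}}(1+4^r\Delta_k^2).$$
*Given the earlier stages, $|y_r-\max_{k\in S_{r-1}}\mu_k|\le2^{-r}$ with probability at least $1-e^{-\ell_r}$.*

**Proof of Lemma 3:** Write $S=S_{r-1}$. Round $h$ involves at most $2|S|64^{-h}$ arms. Since $|S|\le m_{r-1}$, this gives the bound on the number of pulls.

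By Cauchy–Schwarz, the gaps of the arms in round $h$ sum to at most $8^{-h}(2|S|\sum_{k\in S}\Delta_k^2)^{1/2}$. Including the final estimate and the filter, the gaps of all pulls sum to at most
$$C\ell_r4^r\Big(|S|\sum_{k\in S}\Delta_k^2\Big)^{1/2}.$$
The arithmetic–geometric mean inequality gives the second claim.

Put $\eta_h=2^{-r-h-3}$. Suppose the best remaining mean falls by more than $2\eta_h$ in round $h$. Then either the best remaining arm is underestimated by at least $\eta_h$, or every retained arm is overestimated by at least $\eta_h$. By Lemma 1 and Markov's inequality, this has probability at most $65e^{-2(\ell_r+h)}$.

If no round fails, the total fall is at most $2^{-r-1}$. The final average errs by more than $2^{-r-1}$ with probability at most $2e^{-32\ell_r}$. These probabilities sum to less than $e^{-\ell_r}$, since $\ell_r\ge48$. ∎

Call a pair $(y,m)$ *accurate at scale $r$* if
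$$|y-\mu_1|\le2^{-r},\qquad U_r/2<m\le65U_r,\qquad m\le1\ \text{ when }r\ge R+7.\tag{7}$$
A probe is *good* if none of its sets $S_r$ is empty and each report is accurate at its scale. Otherwise it is *bad*.

**Lemma 4.** *A probe $(B,q)$ is bad with probability at most $e^{-q/3}$.*

**Proof of Lemma 4:** At scale $r$, put $\xi_k=2^r\Delta_k$ and $V_r=\sum_{k:\xi_k>8}\xi_k^{-3}$. For every integer $h\ge0$, at most $4^hU_r$ arms have $\xi_k\le2^h$. Hence
$$|\{k:\xi_k\le8\}|\le64U_r,\qquad V_r\le\sum_{h\ge3}4^{h+1}2^{-3h}U_r=U_r.\tag{8}$$
We exclude three events.

*(i) The estimate in Lemma 3 fails at some stage.* By (6), this has probability at most $e^{-q}$.

*(ii) At some stage $r$, more than $V_r$ arms with $\xi_k>8$ have filter average at least $\mu_k+\Delta_k/2$.* Each such arm does so with conditional probability at most $e^{-\ell_r\xi_k^2/2}\le e^{-\ell_r}\xi_k^{-3}$. By Markov's inequality and (6), the event has probability at most $e^{-q}$.

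*(iii) For some $n$, at least half of the arms $1,\dots,n$ are ever unlucky.* Here arm $k$ is unlucky at stage $r$ if it is filtered and its average is below $\mu_k-2^{-r}$. Let $Z_{k,r}$ indicate this. Given the past, these indicators are independent over $k$, with means at most $e^{-\ell_r}$. Therefore the successive products, over executed stages, of
$$\exp(-ne^{q-\ell_r})\prod_{k\le n}(1+e^qZ_{k,r})$$
form a supermartingale. By (6), $\mathbf E\prod_r\prod_{k\le n}(1+e^qZ_{k,r})\le e^n$. So (iii) has probability at most $\sum_{n\ge1}e^{n(1-q/2)}$.

For $q\ge48$, the three bounds sum to less than $e^{-q/3}$. Suppose none of the events occurs.

Arm 1 is never unlucky. By induction, it belongs to every $S_r$, we have $|y_r-\mu_1|\le2^{-r}$, and the filter threshold lies in $[\mu_1-4\cdot2^{-r},\,\mu_1-2\cdot2^{-r}]$. Every arm of $A_r$ that is never unlucky thus belongs to $S_r$. An arm with $\xi_k>8$ survives only if it is counted in (ii). Consequently
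$$|A_r|/2<|S_r|\le|\{k:\xi_k\le8\}|+V_r\le65U_r.$$
Since $m_r=\max_{0\le s\le r}4^{s-r}|S_s|$, we obtain $U_r/2<m_r\le65U_r$.

For $r\ge R+3$, every suboptimal arm has $\xi_k>8$, so $V_r=8^{R+3-r}V_{R+3}\le8^{R+3-r}$. Hence $|S_r|=1$ for $r\ge R+4$. As $m_{R+3}\le65$, it follows that $m_r=1$ for $r\ge R+7$. ∎

Call an executed stage $r$ *sound* if $r=1$ or $y_{r-1}\ge\mu_1-3\cdot2^{1-r}$.

**Lemma 5.** *The expected sum of the gaps of all pulls in the sound stages of probe $(B,q)$ is at most $CB$.*

**Proof of Lemma 5:** Stage 1, if executed, costs at most $Cw_1\ell_1\le CB$.

For $r\ge2$, condition on the run just before the filter of stage $r-1$, and suppose that $y_{r-1}\ge\mu_1-3\cdot2^{1-r}$. The threshold of that filter is at least $\mu_1-6\cdot2^{1-r}$. An arm with $\xi=2^{r-1}\Delta_k>12$ survives with probability at most $e^{-\xi^2/2}$. So the conditional expectation of $\sum_{k\in S_{r-1}}(1+4^r\Delta_k^2)$ is at most $C|S_{r-2}|\le Cm_{r-2}$.

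Since $w_r\ge w_{r-1}/2$, we have $\ell_r\le2\ell_{r-1}$. By Lemma 3, the conditional expected cost of stage $r$ is at most $Cw_{r-1}\ell_{r-1}$. Now sum using (6). ∎

### Reliability and progress of the summaries

Both schedules in Theorem 1 are deterministic given $N$ and $T$. For $u\le\bar u$, they satisfy $q_u\ge48$ and $q_uN\ge48u$. Put
$$\mathcal Q=\{q_u:u\le\bar u\},\qquad\Psi=\sum_{q\in\mathcal Q}(\Lambda+qH),\qquad\bar B_q=520\cdot65\,\Phi_{q,R+12}.$$
By Lemma 2, $\sum_{q\in\mathcal Q}\bar B_q\le C\Psi$.

A summary is *valid* if its entries are accurate and $\rho\le R+11$. In that case
$$W_s/2\le\hat w_s\le65W_s\qquad(1\le s\le\rho+1),\tag{9}$$
and (1) permits only budgets $B\le\bar B_q$.

A committee of phase $p$ is *reliable* if, for every $B\le2^p$, fewer than a quarter of its members have a bad probe $(B,q_p)$.

Fix an agent $i$. For a phase $1\le u<\bar u$, define backwards
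$$\mathcal K_u=\{i\},\qquad\mathcal K_{p-1}=\bigcup_{j\in\mathcal K_p}\mathcal C_j(p).$$
Let $\mathcal E_u$ be the event that $\mathcal C_j(p)$ is reliable whenever $u/2\le p\le u$ and $j\in\mathcal K_p$. Let $\mathcal E_0$ be the sure event. The initial summary is valid.

**Lemma 6.** *A reliable committee produces a valid summary, and the final deletion removes no entry of index at most $R+3$. Moreover, $\mathbf P(\mathcal E_u^c)\le C2^{-u}$.*

**Proof of Lemma 6:** A strict majority of the reports entering each median are accurate. Condition (7) confines each coordinate to an interval, so the medians are accurate.

If the list reaches index $R+7$, then $r_0\le R+7$. Hence $\rho\le R+11$. Conversely, $\hat m_{r_0}\le1$ implies $U_{r_0}<2$, and so $U_{r_0+1}=1$. Thus $r_0+4\ge R+3$.

Now condition on the tags. By Lemma 4 and independence, a phase-$p$ committee of size $n$ is unreliable with probability at most
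$$p\,2^ne^{-q_pn/12}\le p\,e^{-q_pn/24}.$$
Let $u/2\le p\le u$.

- If $N\le J_p$, the only committee is $[N]$. It is unreliable with probability at most $ue^{-2p}\le ue^{-u}$.
- Otherwise, at most $J_u^u$ committees are involved. Each is unreliable with probability at most $ue^{-2J_p}\le ue^{-u^2/2}$.

Therefore $\mathbf P(\mathcal E_u^c)\le u^2\big(e^{-u}+(u+1)^{2u}e^{-u^2/2}\big)\le C2^{-u}$. ∎

**Lemma 7.** *There are deterministic integers $u_1,\dots,u_{R+3}$ with*
$$\sum_{r=1}^{R+3}2^{-r}(3/2)^{u_r}\le C\Psi$$
*such that, if $u_r\le u<\bar u$ and $\mathcal E_u$ holds, agent $i$ ends phase $u$ with a summary of length at least $r$.*

**Proof of Lemma 7:** We first bound the work that a valid summary can permit. If stage $s$ of probe $(B,q)$ is permitted, then (2) and (9) give $W_t/260\le w_t\le CW_t$ for $t\le s$. By (4) and (6), $\Phi_{q,s}\le260B$. By Lemma 3, the stage has at most $2^s\lambda_{q,B,s}$ pulls, where
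$$\lambda_{q,B,s}=CW_s\big(q+\log^+(B/W_s)\big).$$
By (5), the sum of $\lambda_{q,B,s}$ over all $s$ with $\Phi_{q,s}\le260B$ is at most $CB$.

For $r\le R+3$, let $B_{q,r}$ be the smallest power of two that is at least $130\Phi_{q,r}$, and put
$$\tau_r=\sum_{q\in\mathcal Q}\Big(B_{q,r}+\sum_{B\le\bar B_q}\ \sum_{s\le r:\ \Phi_{q,s}\le260B}2^s\lambda_{q,B,s}\Big).$$
In a phase run under a valid summary, permitted stages of index at most $r$ take at most $\tau_r$ pulls in total. Since the budgets are powers of two,
$$\sum_{r\le R+3}2^{-r}\tau_r\le C\sum_{q\in\mathcal Q}\bar B_q\le C\Psi.\tag{10}$$

Next, suppose an agent enters phase $p$ with a valid summary of length at least $s-1$, and that $L_p\ge\tau_s$. Put $q=q_p$, and suppose its probe $(B_{q,s},q)$ is good.

- The probe does not halt before completing stage $s$. This follows from (5), since $65\Phi_{q,s}+B_{q,s}/e\le B_{q,s}$.
- Its stages up to $s$ satisfy (1), since $B_{q,s}\le260\Phi_{q,s}$ and (9) holds.
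- They satisfy (2), since both the reports and the summary are accurate.

Smaller stage indices have priority, so the probe completes stage $s$ by the end of the working steps. Its reports are included in the agent's record, because $B_{q,s}\le\tau_s\le L_p\le2^p$.

Now set
$$u_r=\max\Big\{2r,\ \max_{1\le s\le r}\big(r-s+\lceil\log_{3/2}\tau_s\rceil\big)\Big\},$$
and suppose that $u\ge u_r$ and $\mathcal E_u$ holds. We claim that, for $0\le s\le r$ and $p=u-r+s$, every agent of $\mathcal K_p$ ends phase $p$ with a valid summary of length at least $s$.

Validity follows from Lemma 6, since $p\ge u/2$. This also settles $s=0$. For $s\ge1$ and $j\in\mathcal K_p$, all members of $\mathcal C_j(p)$ lie in $\mathcal K_{p-1}$, and $L_p\ge\tau_s$. By induction and reliability, more than three quarters of them report stages $1,\dots,s$ at budget $B_{q_p,s}$. Lemma 6 shows that the resulting entries are not deleted. This proves the claim, and $s=r$ gives the assertion about agent $i$.

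Finally,
$$2^{-r}(3/2)^{u_r}\le(9/8)^r+\tfrac32\sum_{s\le r}(3/4)^{r-s}2^{-s}\tau_s.$$
Sum over $r\le R+3$, and use (10) and $2^R\le4H$. ∎

### Preparation for the lower bound

We use the following standard facts (see [18, 19]).

- If two bandit models differ only in their reward laws, the relative entropy between their histories, up to a bounded stopping time, is the sum of the per-pull divergences weighted by the expected numbers of observed rewards. The permutations are included in the history.
- Pinsker's inequality: $|\mathbf P(E)-\mathbf Q(E)|\le\sqrt{\mathrm{KL}(\mathbf P\|\mathbf Q)/2}$.
- The Bretagnolle–Huber inequality: $\mathbf P(E)+\mathbf Q(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbf P\|\mathbf Q)}$.
- The Donsker–Varadhan inequality: $\mathbf E_{\mathbf P}Y\le\mathrm{KL}(\mathbf P\|\mathbf Q)+\log\mathbf E_{\mathbf Q}e^Y$ for bounded $Y$.
- The Bernoulli divergence satisfies $\mathrm{kl}(p,p')\le6(p-p')^2$ for $p'\in[1/4,3/4]$.

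**Lemma 8.** *In the setting of Theorem 2(a), suppose that $\bar R_i(T)\le\Lambda/20$. Put $n_k=n_{i,k}(T)$ and $x_k=\Delta_k^2\,\mathbf En_k$. If $S$ consists of $j\ge1$ suboptimal arms from distinct classes, then $\max_{k\in S}x_k\ge c\log(j+1)$.*

**Proof of Lemma 8:** Let $\mathbf P$ be the true law. Let $\mathbf Q_S$ be the law of the same algorithm when agent $i$, and only agent $i$, receives rewards from $\nu_1$ on all arms of $S$.

*Each arm is often pulled on its own scale.* We have $\mathbf E(T-n_1)\le\bar R_i(T)/\Delta_2\le T/20$, so $\mathbf P(n_1\ge T/2)\ge0.9$. Fix $k\ge2$ and put $h=\lceil1/(300\Delta_k^2)\rceil$. Since $T\ge\Delta_2^{-2}$, we have $h\le\lceil T/2\rceil$.

Stop when agent $i$ first selects one of the arms $1,k$ for the $h$th time, before the reward is revealed. If this never happens, stop at time $T$. Let $E_1$ and $E_k$ be the events that arm $1$ or arm $k$, respectively, causes the stop. Then $\mathbf P(E_1)+\mathbf P(E_k)\ge0.9$.

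Under $\mathbf Q_{\{k\}}$ these two events are equally likely, because $\pi_i$ is uniform. The relative entropy of the stopped histories is at most $6(h-1)\Delta_k^2\le1/50$. Pinsker's inequality gives $\mathbf P(E_1)\le\mathbf P(E_k)+0.2$. Therefore
$$\mathbf P\Big(n_k\ge\frac1{300\Delta_k^2}\Big)\ge0.35,\qquad x_k\ge10^{-3}.\tag{11}$$

*The counts reveal the permutation.* Let $x=\max_{k\in S}x_k$, and define
$$I_k=\Big[\frac1{300\Delta_k^2},\frac{10x}{\Delta_k^2}\Big],\qquad Z=\sum_{k\in S}\mathbb 1(n_k\in I_k).$$
By (11) and Markov's inequality, $\mathbf E_{\mathbf P}Z\ge j/4$. Since the classes are distinct, any number lies in at most $\omega=2+\frac12\log_2(3000x)$ of these intervals.

Under $\mathbf Q_S$, condition on the set $\pi_i^{-1}(S)$ and on all chosen labels and rewards. The assignment of these $j$ labels to the arms of $S$ is still uniform. Bounding the sum over bijections by the sum over all maps gives, for $\theta>0$,
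$$\mathbf E_{\mathbf Q_S}e^{\theta Z}\le\frac{(j+\omega e^\theta)^j}{j!}.$$
If $j>\omega$, take $\theta=\log(j/\omega)$, so that the right side is at most $(2e)^j$. Since $\mathrm{KL}(\mathbf P\|\mathbf Q_S)\le6jx$, the Donsker–Varadhan inequality yields
$$\log(j/\omega)\le24x+4\log(2e).$$
This also holds when $j\le\omega$. As $x\ge10^{-3}$, it follows that $\log(j+1)\le Cx$. ∎

We can now prove the theorems.

**Proof of Theorem 1:** Phase $u+1$ has at most $C(3/2)^u$ steps. By Lemma 6, the expected regret incurred in phase $u+1$ on $\mathcal E_u^c$, summed over $u$, is at most $C$.

On $\mathcal E_u$, agent $i$ runs phase $u+1$ with a valid summary. We divide these remaining pulls into three parts, where $\rho$ denotes the current length of the summary.

**Part I: probe pulls.** By (2) and (7), every permitted stage is sound. It belongs to a probe with $q\in\mathcal Q$ and $B\le\bar B_q$. No pull of a probe is repeated, so by Lemma 5 the expected cost is at most
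$$\sum_{q\in\mathcal Q}\sum_{B\le\bar B_q}CB\le C\Psi.$$

**Part II: trial pulls with $\Delta_k>8\cdot2^{-\rho}$.** Say that a nonempty valid summary has *level $b$* if $2^b\le\Phi_{1,\rho}<2^{b+1}$. Let $\rho_b\le R+11$ be the largest length of level $b$. By (9), the sample threshold in (3) under any such summary lies between
$$n^-_{b,s}=4^s\log\frac{2^{b+2}}{W_s}\quad\text{and}\quad n^+_{b,s}=4^s\Big(12+\log\frac{2^{b+1}}{W_s}\Big).$$

Call a trial of arm 1 *$b$-safe* if its running average is at least $\mu_1-2^{-s}$ for all $s\le\rho_b$ and all $n\ge n^-_{b,s}$. By Lemma 1, a trial fails to be $b$-safe with probability at most
$$\sum_{s\le\rho_b}\frac{W_s}{2^{b+2}}\le\frac{\Phi_{1,\rho_b}}{2^{b+2}}\le\frac12.$$
Let $\kappa_b$ be the first $g$ for which the trial of arm 1 is $b$-safe. Then $\mathbf E\kappa_b\le2$, and $\kappa_b$ is independent of the reward sequences of the other arms. No valid summary of level $b$ blocks this trial. So under all such summaries, only trials with $g\le\kappa_b$ are pulled.

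For $k\ge2$, let $s=s(k)$ be the smallest integer with $\Delta_k>8\cdot2^{-s}$. The pulls in this part have $s\le\rho$. A pull of a trial of arm $k$ whose current count is $n$ therefore requires
$$n<n^+_{b,s}\qquad\text{or}\qquad\bar x_n\ge\mu_1-4\cdot2^{-s}\ge\mu_k+\Delta_k/2.$$
Each value of $n$ is used at most once in that trial. The expected number of $n\ge1$ satisfying the second condition is at most $\sum_{n\ge1}e^{-n\Delta_k^2/2}\le2/\Delta_k^2\le4^s$.

At most $|A_{s-4}|\le64U_{s-1}$ arms have $s(k)=s$, and each has gap at most $16\cdot2^{-s}$. By (5), the expected cost at level $b$ is at most
$$C\sum_{s\le\rho_b}W_s\Big(1+\log\frac{2^{b+1}}{W_s}\Big)\le C2^b.$$
Summing over $2^b\le\Phi_{1,R+11}$ gives at most $C\Lambda$, by Lemma 2.

**Part III: trial pulls with $0<\Delta_k\le8\cdot2^{-\rho}$.** Since $\Delta_2>2^{-R}$, the index $r=\rho+1$ is at most $R+3$. The pull costs at most $16\cdot2^{-r}$. By Lemma 7, it occurs in a phase $u+1\le u_r$. The total cost is therefore at most
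$$C\sum_{r\le R+3}2^{-r}(3/2)^{u_r}\le C\Psi.$$

Together these bounds give $R_i(T)\le C\Psi$.

In case (a), $\mathcal Q\subseteq\{48,\,48\bar u/N\}$, which proves the claim.

In case (b), put $z=(\log T)/N$. The elements of $\mathcal Q$ lie in a geometric progression from $48$ to at most $C(1+z)$. Hence $\Psi\le C(\Lambda\log(2+z)+Hz)$. The claim follows from $\log(2+z)\le\log(e\Lambda/H)+zH/\Lambda$. ∎

**Proof of Theorem 2:** (a) We may assume that $\bar R_i(T)\le\Lambda/20$. In each nonempty class, choose an arm minimizing $x_k$. Order the chosen values as $x_{(1)}\le x_{(2)}\le\cdots$, and let $H_{(j)}$ be the value of $H_d$ for the corresponding class. Lemma 8, applied to the first $j$ chosen arms, gives $x_{(j)}\ge c\log(j+1)$. Thus
$$\bar R_i(T)=\sum_{k\ge2}\frac{x_k}{\Delta_k}\ge c\sum_jH_{(j)}\log(j+1).$$
Gibbs' inequality with weights $1/(j(j+1))$ gives
$$\Lambda\le\sum_jH_{(j)}\big(1+\log(j(j+1))\big)\le4\sum_jH_{(j)}\log(j+1),$$
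which proves (a).

(b) Fix $k\ge2$. Let $\mathbf P'$ be the law when the mean of arm $k$ is raised, for all agents, to $\mu_1+\Delta_k\le3/4$. The new instance has smallest gap $\Delta_k$, so it belongs to $\mathcal I_T$.

Let $E=\{n_{1,k}(T)\ge T/2\}$. Admissibility and $\Delta_k\ge2T^{-1/4}$ give
$$\max\{\mathbf P(E),\mathbf P'(E^c)\}\le\frac{2\sqrt T}{T\Delta_k}\le T^{-1/4}.$$
By the Bretagnolle–Huber inequality,
$$24\Delta_k^2\sum_i\mathbf E\,n_{i,k}(T)\ge\mathrm{KL}(\mathbf P\|\mathbf P')\ge\log\frac{T^{1/4}}4\ge\frac{\log T}8.$$
Divide by $24\Delta_k$ and sum over $k$. ∎

## 5 Conclusion

Without a common numbering of the arms, the optimal individual regret has order $\Lambda+H\log T/N$ on every strongly connected directed graph, and a fully decentralized algorithm attains it. The network divides the logarithmic cost of exploration, while each agent pays in full for locating its own best arm.

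The results assume a unique best arm, and the matching lower bound is proved for the Bernoulli instances of Corollary 1. Questions left for further work include tied best arms, practical constants, and removing the factor $\log(e\Lambda/H)$ when the horizon is unknown.
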